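# Learning curves and the value of labels for entangled manifolds

Claude

*Autonomous unpublished manuscript*

When two classes concentrate on manifolds that cross, touch or run alongside each other, how many examples does a classifier need, and how many of them must be labeled? We answer both questions for compact $p$-dimensional manifolds without boundary, of smoothness $\beta>1$, carrying densities bounded above and below, in a fixed ambient dimension $D$. No condition is placed on the angle or order of contact. For every such pair that meets or nearly meets, the best error with $n$ labeled examples and Gaussian noise of known level $\sigma\le1$ is $\mathbb E\exp(-\min\{n\Delta^{p/\beta},\Delta^2/\sigma^2\})$, up to constants in front and in the exponent. Here $\Delta$ is the distance to the other class, and "best" means minimax over small smooth deformations of the given pair.

Next suppose that the data are noiseless, neither class intersects itself, $\mathbb P(\Delta\le\delta)=O(\delta^\gamma)$, and only $n\ge\log^2N$ of $N$ examples are labeled. The exponent $\alpha=\beta\gamma$ then governs three regimes. If $\alpha\le1$, unlabeled data do not improve the minimax rate $n^{-\alpha/p}$. If $1<\alpha\le p$, the minimax rate is $\min\{n^{-1/p}N^{-(\alpha-1)/p},N^{-(\alpha-1)/(p-1)}\}$ up to logarithms. If $\alpha>p$, then $\log^2N$ labels already give error at most $N^{-\alpha/p}$ up to logarithms. The semi-supervised lower bounds assume $D\ge2p+3$ and sufficiently large model constants.

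## 1 Introduction

Two classes can be distinguishable in principle and still be hard to learn. Consider two curves in the plane, one for each class. If they cross at an angle, almost every point lies on just one of them, although near the crossing its nearest neighbors come from both. If they merge smoothly and separate again, a second difficulty appears. Even someone who sees the union of the curves perfectly cannot tell which outgoing branch continues which incoming one. More features resolve the first difficulty, while the second requires labels.

Li and Dunson (2019) proposed local manifold approximation (LOMA) for such entangled classes. It approximates each support $M_l$ near the test point and selects the closer one. Their experiments suggest that this works with very little labeled data. Their theorems concern the limit of infinitely many examples, and bound the error using the probability of being within $\delta$ of both $M_1$ and $M_2$. They leave open how fast the error can fall and how many labels are needed.

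Several lines of work bear on these questions. Aamari and Levrard (2019) estimate one embedded manifold by local polynomials at rate $(\log n/n)^{\beta/p}$. This gives a plug-in upper bound for classification, with a logarithmic loss and without self-intersections. Aamari and Berenfeld (2024) recover immersed layers of different dimensions. Arias-Castro et al. (2011) cluster $C^2$ manifolds separated by about $(\log N/N)^{2/p}$. Arias-Castro et al. (2017) and Chen et al. (2025) handle intersections at a positive angle, and Chen and Li (2026) study minimax estimation of the associated Laplace spectrum. Semi-supervised methods that first cluster and then label appear in Rigollet (2007), Singh et al. (2008) and Goldberg et al. (2009). To our knowledge, none of these determines the optimal classification error under arbitrary contact.

We prove two theorems, for manifolds of equal dimension without boundary and with densities bounded above and below. The first gives the supervised learning curve of each configuration whose classes meet or nearly meet. It shows that the overlap probability of Li and Dunson is the right measure of difficulty, and that a LOMA rule is optimal up to constants. The second, for noiseless data and classes without self-intersections, gives the trade-off between labeled and unlabeled examples. Its exponents come from an isoperimetric problem: how much volume can be enclosed by the places where the two classes cannot be told apart?

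Section 2 describes the model, the classifiers and the theorems. Section 3 works through examples, and Section 4 discusses limitations. The Appendix contains the proofs.

## 2 Local patch classifiers

Fix $1\le p<D$ and $\beta>1$. Put $k=\lceil\beta\rceil-1$ and $I=[-1,1]^p$. The Hölder norm $\|g\|_\beta$ is the maximum of the sup norms of $g,Dg,\dots,D^kg$ and the $(\beta-k)$-Hölder constant of $D^kg$, with derivatives measured in operator norm. Balls $B(x,r)$ are closed.

A *configuration* $\theta$ is a joint law of a location $z\in\mathbb R^D$ and a label $y\in\{1,2\}$. Write $\rho_l=\mathbb P(z\in\cdot,\,y=l)$ and $\rho=\rho_1+\rho_2$. We assume that each class $l$ has at most $J$ charts $g:2I\to\mathbb R^D$ with the following properties.

- **(A1)** $\|g\|_\beta\le A$ and $|g(u)-g(u')|\ge|u-u'|/A$.
- **(A2)** Over the charts of class $l$, the unions $\bigcup g(I)$ and $\bigcup g(2I)$ are the same set $M_l$.
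- **(A3)** $\mu_l/A\le\rho_l\le A\mu_l$, where $\mu_l$ is the sum of the images of Lebesgue measure on $2I$ under these charts.

Any compact immersed $C^\beta$ manifold without boundary, with a density bounded above and below, satisfies these conditions for some $A$ and $J$. Nothing restricts how the classes meet each other or themselves. Define
$$\Delta(z)=\max\{d(z,M_1),d(z,M_2)\},\qquad \Omega(\delta)=\rho\{\Delta\le\delta\}.$$
On $M_1\cup M_2$, the function $\Delta$ is the distance to the other class.

Features are $x=z+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$. The training examples and the test example are independent copies of $(x,y)$. The error of a classifier is $R_\theta=\mathbb P(\hat y\ne y)$, averaged over the training data.

A neighborhood of the test point may contain several sheets of the same class, so a single surface fitted to all neighbors can be far from every sheet. We instead look for a surface that the data support throughout its extent. Divide $I$ into $Q^p$ equal cubes, called *tiles*, where $Q=4pk^6(8pJ)^{k^3}$. For a finite set $S$, a **$t$-patch of $S$ at $x$** is a polynomial map $P:I\to\mathbb R^D$ of degree at most $k$ such that
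$$P(0)=x,\qquad P(I)\subset B(x,t^{1/\beta}),\qquad\text{every tile contains a }v\text{ with }d(P(v),S)\le t.$$
Many tiles must be supported by the same sheet, and this forces the whole patch to follow that sheet.

> **Algorithm 1: supervised patch classifier**
>
> *Input:* $(x_i,y_i)_{i\le n}$; parameters $p,\beta,J,\sigma$; test feature $x$.
>
> 1. Use the levels $t=2^{-j}$ with $\max\{n^{-\beta/p},\sigma\}\le t\le1$. Put $n_t=\min\{n,\lceil t^{2-p/\beta}/\sigma^2\rceil\}$, or $n_t=n$ if $\sigma=0$.
> 2. For $l=1,2$, let $\hat d_l$ be the smallest level $t$ at which $\{x_i:i\le n_t,\ y_i=l\}$ has a $t$-patch at $x$. Set $\hat d_l=\infty$ if there is none.
> 3. Return a class with the smallest $\hat d_l$.

Optimality at a single configuration needs some care, since a classifier could have that configuration built in. For $0<\kappa\le1/2$, let $\mathcal O_\kappa(\theta)$ consist of the laws of $(z+\varphi(z),y)$, where $\varphi:\mathbb R^D\to\mathbb R^D$ and $\|\varphi\|_\beta\le\kappa$. These deformations move both classes together. They preserve all intersections and change distances by at most a factor of two.

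Throughout, $c$, $C$ and $\delta_0$ are positive constants depending only on $p,D,\beta,A,J$, and on $\kappa$ or $\gamma$ where these occur.

**Theorem 1.** *Let $\theta$ satisfy (A1)–(A3), let $n\ge1$ and $0\le\sigma\le1$, and put*
$$W(\delta)=\min\{n\delta^{p/\beta},\,\delta^2/\sigma^2\},\qquad \mathcal E(\lambda)=\int e^{-\lambda W(\Delta(z))}\,\rho(dz),$$
*omitting the second entry of the minimum if $\sigma=0$.*

*(a) Algorithm 1 satisfies $R_{\theta'}\le C\,\mathcal E(c)$ for every $\theta'\in\mathcal O_\kappa(\theta)$, including $\theta$ itself.*

*(b) If $d(M_1,M_2)\le\delta_0$, then every classifier based on $n$ labeled examples, even one that knows $\theta$, satisfies $\sup_{\theta'\in\mathcal O_\kappa(\theta)}R_{\theta'}\ge c\,\mathcal E(C)$.*

Thus, up to constants, the geometry affects the learning curve only through the distribution of $\Delta$.

We now turn to scarce labels. Let $\sigma=0$, and suppose that we observe $N$ training features, of which the first $n$ are labeled. We exclude self-intersections by the following condition.

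- **(A4)** $M_l\cap B(g(u),1/A)\subset g(2I)$ for every chart $g$ of class $l$ and every $u\in I$.

Like the method of Arias-Castro et al. (2017), the next algorithm discards suspicious points and takes connected components. The new difficulty is that two sheets which have merged look like one sheet, so their points do not look suspicious. We therefore cut the graph where the sheets are about to merge and a gap is still visible. A set *lies within* $t$ of another if each of its points does.

> **Algorithm 2: semi-supervised patch classifier**
>
> *Input:* $x_1,\dots,x_N$; $y_1,\dots,y_n$; parameters $p,\beta,J$; test feature $x$.
>
> 1. Put $S=\{x_1,\dots,x_N,x\}$, $t_1=(N^{-1}\log^2N)^{\beta/p}$, $t_2=t_1\log N$ and $t_3=t_2\log N$. All patches below are patches of $S$.
> 2. Call $a\in S$ *clear* if there is a $t_2$-patch $P_a$ at $a$ such that the image of every $t_1$-patch at any point of $B(a,t_3)$ lies within $t_2$ of $P_a(I)$.
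> 3. Join two clear points if each is within $t_1$ of the image of some $t_1$-patch at the other.
> 4. If $x$ is clear and its connected component contains a labeled point, return the label of one such point. Otherwise use Algorithm 1.

Let $\mathcal P_\gamma$, for $\gamma>0$, be the set of configurations satisfying (A1)–(A4) and $\Omega(\delta)\le A\delta^\gamma$ for all $\delta>0$. This is a geometric counterpart of the margin condition of Mammen and Tsybakov (1999). Let $R^*(n,N)$ be the minimax error over $\mathcal P_\gamma$.

**Theorem 2.** *Let $\sigma=0$, $N\ge3$, $1\le n\le N$ and $\alpha=\beta\gamma$. For the lower bounds, assume that $D\ge2p+3$ and that $A,J$ are large enough in terms of $p,\beta,\gamma$.*

*(a) If $\alpha\le1$, then $c\,n^{-\alpha/p}\le R^*(n,N)\le C\,n^{-\alpha/p}$, however large $N$ is.*

*(b) If $1<\alpha\le p$ and $n\ge\log^2N$, then*
$$\frac{c\,\psi}{\log^2N}\le R^*(n,N)\le C\,\psi\log^CN,\qquad \psi=\min\Big\{n^{-\frac1p}N^{-\frac{\alpha-1}{p}},\ N^{-\frac{\alpha-1}{p-1}}\Big\}.$$

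*(c) If $\alpha>p$ and $n\ge\log^2N$, then for every $\theta\in\mathcal P_\gamma$ Algorithm 2 satisfies*
$$R_\theta\le\Omega(2t_3)+Ce^{-c\log^2N}\le CN^{-\alpha/p}\log^CN.$$

*The upper bound in (a) is attained by Algorithm 1, and that in (b) by Algorithm 2.*

For comparison with (c), Theorem 1(b) gives the lower bound $c\,\Omega(N^{-\beta/p})$ over the deformations of any intersecting pair, even when all $N$ examples are labeled. Keeping only $\log^2N$ labels therefore costs a logarithmic factor in resolution and a superpolynomially small remainder.

The exponents have a simple informal explanation. A sample of size $N$ resolves lengths $h=N^{-1/p}$ along the manifolds and gaps $h^\beta$ between them. Labels can be carried through a crossing, but not through a place where the sheets stay within $h^\beta$ of each other over a whole ball of radius $h$. Such places have total volume at most about $h^\alpha$, enough for walls of thickness $h$ and area $h^{\alpha-1}$. Used to build rooms of side $\ell$, these walls enclose volume $\ell h^{\alpha-1}$. A room escapes the labels if $\ell\lesssim n^{-1/p}$, and at least one room can be built if $\ell^{p-1}\lesssim h^{\alpha-1}$. The largest permitted $\ell$ gives $\psi$. When $\alpha\le1$ the available area never shrinks, and when $\alpha>p$ no wall can be built.

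## 3 Examples

### Crossing classes

If $\Omega(\delta)\asymp\delta^\gamma$ for small $\delta$, both bounds in Theorem 1 have order $(n^{-\beta/p}+\sigma)^\gamma$. For closed curves with finitely many crossings at positive angles, $\gamma=1$ and the optimal error is of order $n^{-\beta}+\sigma$. Each curve may also cross itself. Without noise this is faster than $1/n$, the range that Audibert and Tsybakov (2007) call super-fast.

By contrast, the noiseless one-nearest-neighbor rule has error at least $c\,\Omega(n^{-1/p})$ for large $n$. Indeed, if $\Delta(z)\le n^{-1/p}$, then with probability at least $c$ the ball $B(z,2n^{-1/p})$ contains training points of the wrong class only. For crossing curves this lower bound is $c/n$.

### Touching and parallel classes

Suppose two manifolds touch at a single point, with a gap growing quadratically away from it. Then $\gamma=p/2$, and the noiseless error has order $n^{-\beta/2}$ in every dimension $p$. If $\beta>2$ and the manifolds are embedded, Theorem 2(c) gives $N^{-\beta/2}$ up to logarithms from $\log^2N$ labels.

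If instead $\Delta\asymp\delta$ everywhere for a small $\delta$, the optimal error is $\exp\{-\Theta(W(\delta))\}$ up to constant factors. Without noise, the transition occurs at $n\asymp\delta^{-p/\beta}$.

### When both samples matter

Take $p=3$, $\beta=2$ and $\gamma=1$ in Theorem 2(b). Up to logarithms, the labeled data alone give $n^{-2/3}$, while the semi-supervised minimax error is $\min\{(nN)^{-1/3},N^{-1/2}\}$. Raising the number of labels from $\log^2N$ to $\sqrt N$ brings no polynomial improvement. Beyond $\sqrt N$, the rate depends on the two sample sizes only through their product.

## 4 Discussion

The algorithms identify what is statistically possible. For fixed $p,\beta,J,D$, each test they perform is a semialgebraic statement in a bounded number of variables, so they run in polynomial time in real arithmetic (Renegar, 1992). However, our $Q$ is far too large for practice. The algorithms also take $p$, $\beta$, $J$ and $\sigma$ as known, although neither uses $A$ or $\gamma$.

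Theorem 1 concerns total error, so it does not give the rate of convergence to a positive Bayes risk. Its constants depend on $D$. Theorem 2 is limited to noiseless data, and part (b) leaves a logarithmic gap. Boundaries and classes of unequal dimension are not covered. Extending the wall argument to substantial noise would require knowing when two sheets closer than $\sigma$ can still be followed separately.

## References

Aamari, E. and Berenfeld, C. (2024). A theory of stratification learning. *arXiv:2405.20066*.

Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47:177–204.

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30:1066–1090.

Arias-Castro, E., Chen, G., and Lerman, G. (2011). Spectral clustering based on local linear approximations. *Electronic Journal of Statistics*, 5:1537–1587.

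Arias-Castro, E., Lerman, G., and Zhang, T. (2017). Spectral clustering based on local PCA. *Journal of Machine Learning Research*, 18(9):1–57.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633.

Bollobás, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11:299–314.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356.

Chen, H. and Li, C. (2026). Minimax rates and improved spectral convergence for multi-manifold clustering. *arXiv:2610.15892*.

Chen, H., Little, A., and Narayan, A. (2025). Robust multi-manifold clustering via simplex paths. *arXiv:2507.10710*.

Goldberg, A., Zhu, X., Singh, A., Xu, Z., and Nowak, R. (2009). Multi-manifold semi-supervised learning. In *Artificial Intelligence and Statistics*.

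Li, D. and Dunson, D. B. (2019). Classification via local manifold approximation. *arXiv:1903.00985*.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Annals of Statistics*, 27:1808–1829.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals. *Journal of Symbolic Computation*, 13:255–352.

Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. *Journal of Machine Learning Research*, 8:1369–1392.

Singh, A., Nowak, R., and Zhu, X. (2008). Unlabeled data: now it helps, now it doesn't. In *Advances in Neural Information Processing Systems 21*.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

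Yomdin, Y. (2011). Remez-type inequality for discrete sets. *Israel Journal of Mathematics*, 186:45–60.

## Appendix

Write $|E|$ for Lebesgue measure. The charts are bi-Lipschitz, so (A1)–(A3) give
$$\rho(B(x,r))\le Cr^p,\qquad \rho_l(B(z,r))\ge c\min\{r,1\}^p,\qquad c|E|\le\rho_l(g(E))\le\rho(g(E))\le C|E|\tag{1}$$
for all $x\in\mathbb R^D$, $z\in M_l$, charts $g$ of class $l$ and Borel sets $E\subset2I$.

### Two lemmas on patches

Let $f$ be a polynomial of degree at most $m$, with sup norm $\|f\|$ on $I$. Markov's inequality gives $\|\partial_if\|\le m^2\|f\|$. The Remez inequality of Brudnyi and Ganzburg (1973) gives
$$\|f\|\le(4p|I|/|E|)^m\sup_E|f|$$
for measurable $E\subset I$ of positive measure. Both extend to vector-valued $f$ by taking inner products with unit vectors. Case (ii) below rests on a simple discrete Remez inequality, of the kind studied by Yomdin (2011).

**Lemma 1.** *Let $g$ be a chart, and let $P:I\to\mathbb R^D$ be a polynomial of degree at most $k$ whose image has diameter at most $r$. Put $E=\{v\in I:d(P(v),g(I))\le\eta\}$. Suppose that either (i) $|E|\ge\lambda|I|$ with $\lambda>0$, or (ii) $E$ meets at least a fraction $1/(2J)$ of the tiles. Then $P(I)$ lies within $C(\eta+r^\beta)$ of $G=g(2I)$. In case (i), $C$ also depends on $\lambda$.*

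*Proof.* Choose $u_0\in I$ with $g(u_0)$ within $\eta$ of $P(I)$, and translate so that $g(u_0)=0$. Then $P(I)\subset B(0,\bar r)$, where $\bar r=r+\eta$. If $\bar r$ exceeds a small constant, the conclusion follows from $\bar r\le C(\eta+r^\beta)$. So assume that $\bar r$ is small.

Let $T$ be the degree $k$ Taylor polynomial of $w\mapsto g(u_0+w)$. Its remainder is at most $C|w|^\beta$. By (A1), $Dg(u_0)$ has a left inverse $\Lambda$ of norm at most $A$. The map $\Lambda T$ has identity linear part, and hence a formal inverse series. Truncate this series at degree $k$ and compose with $\Lambda$. This gives a polynomial $H:\mathbb R^D\to\mathbb R^p$ with bounded coefficients, $H(0)=0$ and $H(T(w))=w+O(|w|^{k+1})$.

Put $q(x)=x-T(H(x))$. For $|x|\le\bar r$,
$$d(x,G)\le|q(x)|+C\bar r^\beta,\qquad |q(x)|\le C\{d(x,G)+\bar r^\beta\}.\tag{2}$$
For the first bound, compare $T(H(x))$ with $g(u_0+H(x))$. For the second, let $g(u_0+w)$ be a nearest point of $G$ to $x$. Then $|w|\le2A\bar r$, so $|q(T(w))|\le C\bar r^{k+1}$ and $|x-T(w)|\le d(x,G)+C\bar r^\beta$. The bound follows because $q$ is Lipschitz on bounded sets and $k+1\ge\beta$.

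The polynomial $f=q\circ P$ has degree at most $m=k^3$. By (2), $|f|\le\eta':=C(\eta+r^\beta)$ on $E$. In case (i), the Remez inequality gives $\|f\|\le(4p/\lambda)^m\eta'$. In case (ii), Markov's inequality gives $|f|\le\eta'+2pm^2\|f\|/Q$ on every tile that meets $E$. Applying the Remez inequality to the union of these tiles,
$$\|f\|\le(8pJ)^m\big(\eta'+2pm^2\|f\|/Q\big)=(8pJ)^m\eta'+\|f\|/2.$$
In both cases $\|f\|\le C\eta'$, and the first bound in (2) completes the proof. ∎

**Lemma 2.** *There are constants $C_1$ and $c_1$ such that the following hold for $0<t\le1$.*

*(a) Let $P$ be a $t$-patch of $S$ at $x$. If $S\cap B(x,2t^{1/\beta})$ lies within $\eta$ of $M_l$, then $P(I)$ lies within $C_1(t+\eta)$ of $M_l$. If $S\subset M_1\cup M_2$, then $P(I)$ lies within $C_1t$ of $M_1$, or lies within $C_1t$ of $M_2$.*

*(b) Let $g$ be a chart, $u\in I$ and $s=c_1t^{1/\beta}$. The degree $k$ Taylor polynomial $P$ of $v\mapsto g(u+sv)$ satisfies $P(I)\subset B(g(u),t^{1/\beta})$ and $|P(v)-g(u+sv)|\le t/3$ on $I$.*

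*Proof.* In (a), the points of $S$ that support the tiles belong to $B(x,2t^{1/\beta})$. There are at most $2J$ charts, so one of the sets $g(I)$ accounts for at least a fraction $1/(2J)$ of the tiles. Apply Lemma 1(ii). Part (b) is Taylor's theorem with $c_1\le1$ small enough. ∎

We call the polynomial in (b) the *Taylor patch* at level $t$. It is a $t$-patch of $S$ whenever $S$ meets $g(u+sK)$ for every tile $K$.

### Proof of Theorem 1

**Part (a).** A deformed configuration has charts $g+\varphi\circ g$. These satisfy (A1)–(A3) with the same $J$ and a larger constant $A$, and $\Delta$ changes by at most a factor of two. It therefore suffices to treat $\theta'=\theta$.

Condition on the test pair $(z,y)$, and write $z=g(u)$ with $u\in I$ and $g$ a chart of class $y$. We show that the conditional error is at most $Ce^{-cW(\Delta(z))}$. This is trivial if $\Delta(z)=0$. Otherwise let $t$ be the largest number $2^{-j}\le1$ with $(2C_1+1)t<\Delta(z)$. Since $\Delta$ is bounded, $t\ge c\Delta(z)$, and so $W(t)\ge cW(\Delta(z))$. If $t$ is below the levels of Algorithm 1, then $W(t)<1$ and the bound is again trivial. So assume that $t$ is a level. At every level $t'$,
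$$1\le W(t')\le n_{t'}(t')^{p/\beta}\le2W(t').$$

Each of the $Q^p$ sets $g(u+sK)$, with $s=c_1t^{1/\beta}$, has $\rho_y$-mass at least $ct^{p/\beta}$. Also $\mathbb P(|\epsilon|>t/3)\le Ce^{-ct^2/\sigma^2}$. Hence, outside an event of probability $Ce^{-cW(t)}$, all of the following hold:

- each of these sets contains some $z_i$ with $i\le n_t$ and $y_i=y$;
- the first such example in each set has noise of norm at most $t/3$;
- the test noise $\epsilon$ has norm at most $t/3$.

The Taylor patch translated by $\epsilon$ is then a $t$-patch at $x$, so $\hat d_y\le t$.

Suppose in addition that the other class $l$ has $\hat d_l=t'\le t$. We have $d(x,M_l)>2C_1t$. By Lemma 2(a), some $i\le n_{t'}$ must satisfy both $|x_i-x|\le2(t')^{1/\beta}$ and $|\epsilon_i|>t$. This is impossible if $\sigma=0$. If $\sigma>0$, condition on $x$ and $\epsilon_i$ and apply (1). Summing over $i$ and over the dyadic levels bounds the probability by
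$$\sum_{t'\le t}Cn_{t'}(t')^{p/\beta}e^{-ct^2/\sigma^2}\le C\frac{t^2}{\sigma^2}e^{-ct^2/\sigma^2}\le Ce^{-cW(t)}.$$
This proves (a).

**Part (b).** Let $R$ be the minimax error over $\mathcal O_\kappa(\theta)$, and write $E^\delta$ for the $\delta$-neighborhood of a set $E$. Integrating $\rho(E\cap B(x,\delta))$ over $x\in E^\delta$ and using (1) gives
$$|E^\delta|\ge c\,\delta^{D-p}\rho(E).\tag{3}$$

We first prove that
$$R\ge c\,\Omega(\delta)e^{-Cn\delta^{p/\beta}}\qquad(0<\delta\le2\delta_0).\tag{4}$$
We may take $\sigma=0$, since a randomized classifier can add noise itself. Partition $\mathbb R^D$ into cubes of side $h=L\delta^{1/\beta}$, where $L$ is a large constant. Call the concentric cube of side $h/4$ the core. By averaging over translations of the partition, we may assume that the sets $E_j=\{\Delta\le\delta\}\cap\text{core}_j$ satisfy $\sum_j\rho(E_j)\ge4^{-D}\Omega(\delta)$.

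Let $\zeta_j$ be a rescaled smooth bump, supported inside cube $j$ and equal to one on the concentric cube of side $3h/4$. Draw $\varphi=\sum_j\zeta_j\xi_j$, with the $\xi_j$ independent and uniform on $B(0,3\delta)$. Choose $L$ large and then $\delta_0$ small, so that $16\delta\le h\le1$, every cube has $\rho$-mass at most $1/2$, and $\|\varphi\|_\beta\le C\delta h^{-\beta}\le\kappa$.

With probability at least $e^{-Cnh^p}$, cube $j$ contains no undeformed training location. On this event the training data are independent of $\xi_j$. Condition on the event and on these data.

For $x\in E_j^\delta$, we have $\zeta_j=1$ on $B(x,3\delta)$, and both manifolds come within $2\delta$ of $x$. For either label $l$, test examples originating in cube $j$ therefore arrive at $x$ with density at least
$$\rho_l(B(x,3\delta))/|B(0,3\delta)|\ge c\,\delta^{p-D}.$$
Whichever label is predicted, these examples contribute error at least $c\delta^{p-D}|E_j^\delta|\ge c\rho(E_j)$, by (3). Summing over $j$ proves (4).

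If $\sigma>0$, consider $\theta$ itself. At any point within $\sigma$ of $\{\Delta\le\delta\}$, both classes have feature density at least $c\sigma^{p-D}e^{-(\delta+2\sigma)^2/(2\sigma^2)}$, by (1). By (3), the Bayes risk is at least $c\,\Omega(\delta)e^{-\delta^2/\sigma^2}$. Together with (4), this gives a constant $C_2$ such that
$$\Omega(\delta)\le CRe^{C_2W(\delta)}$$
for $0<\delta\le2\delta_0$. The inequality extends to all $\delta>0$, because $d(M_1,M_2)\le\delta_0$ and (1) imply $\Omega(2\delta_0)\ge c$. Finally,
$$\mathcal E(2C_2)=\int_0^\infty2C_2e^{-2C_2w}\,\Omega(W^{-1}(w))\,dw\le CR.\qquad∎$$

### Proof of Theorem 2: upper bounds

Part (a) follows from Theorem 1(a), since
$$\mathcal E(c)=\int_0^\infty e^{-w}\,\Omega\big((w/(cn))^{\beta/p}\big)\,dw\le Cn^{-\alpha/p}.$$

For (b) and (c) we may assume that $N$ is large. Put $s=c_1t_1^{1/\beta}$. Since $\beta>1$, the ratios $t_1/t_2$, $t_2/t_3$ and $t_3/s$ all tend to zero.

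Call a point *safe* if $\Delta>2t_3$, and put $\omega=\Omega(2t_3)$. Divide $I$ into equal cubes, called *cells*, with side between $s/4$ and $s/2$. For a given chart $g$, a cell is *good* if $g$ maps at least half of its volume to safe points, and *bad* otherwise. By (1), the bad cells have total volume at most $C\omega$.

Let $\mathcal A$ be the event that, for every chart, the image of every cube of side $2s/Q$ in $2I$ contains a training point, and the image of every good cell contains a safe training point. Since $Ns^p=c\log^2N$, a union bound over a grid gives $\mathbb P(\mathcal A^c)\le Ce^{-c\log^2N}$. We work on $\mathcal A$. All Taylor patches at levels $t_1$ and $t_2$ are then patches of $S$.

**Step 1: safe points of $S$ are clear.** Let $a=g(u)\in M_l$ be safe, with $u\in I$, and let $P_a$ be its Taylor patch at level $t_2$. Let $P$ be a $t_1$-patch at a point of $B(a,t_3)$. That point is more than $t_3$ from the other class. By Lemma 2(a), $P(I)$ therefore lies within $C_1t_1$ of $M_l$, and in fact of $M_l\cap B(a,2t_1^{1/\beta})$.

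By (A4) and (A1), every point of this last set is $g(u')$ with $|u'-u|\le2At_1^{1/\beta}\le c_1t_2^{1/\beta}$. It is thus within $t_2/3$ of $P_a(I)$. Hence $P(I)$ lies within $t_2$ of $P_a(I)$.

**Step 2: if $a$ and $b$ are joined and $\Delta(a)\le t_3$, then $\Delta(b)\le t_3$.** By Lemma 2(a), $P_a(I)$ lies within $C_1t_2$ of one manifold, say $M_1$. Put $\eta=(C_1+2)t_2$. Since $a$ is clear and $b$ is within $t_1$ of a $t_1$-patch at $a$, we have $d(b,M_1)\le\eta$. Let $g'(u')$, with $u'\in I$, be a nearest point of $M_1$ to $b$. We will show that $d(g'(u'),M_2)\le C\eta$, which gives $\Delta(b)\le Ct_2\le t_3$.

Since $\Delta(a)\le t_3$, there are a chart $g$ of class 2 and $u\in I$ with $g(u)\in B(a,t_3)$. Apply the definition of a clear point to the level $t_1$ Taylor patch at $g(u)$. It shows that $g(u+sI)$ lies within $\eta$ of $M_1$.

Choose at least $c(s/\eta)^p$ points of $u+sI$ at mutual distances at least $3A\eta$. For each, take a point of $M_1$ nearest to its image under $g$. The resulting points are $\eta$-separated, within $\eta$ of $M_2$, and within $Cs$ of $g'(u')$. By (A4) and (A1), they have the form $g'(w_i)$, where the $w_i$ are $c\eta$-separated and $|w_i-u'|\le Cs$.

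Disjoint balls of radius $c\eta$ around the $w_i$ therefore fill a fixed fraction of a cube $u'+LsI$, for a constant $L$. On these balls $g'$ is within $C\eta$ of $M_2$. The Taylor polynomial $P$ of $v\mapsto g'(u'+Lsv)$ has remainder at most $Cs^\beta\le C\eta$. So on a fixed fraction of $I$ it is within $C\eta$ of the image of $I$ under a single chart of class 2. Lemma 1(i) gives $d(P(0),M_2)\le C\eta$, as required.

**Step 3: a component containing a safe point has only one class.** By Step 2, all its points have $\Delta>t_3$. Two joined points are both within $(C_1+1)t_1<t_3$ of the same $M_l$, by Lemma 2(a). Hence both have label $l$.

**Step 4: most safe points are connected to a label.** Fix a chart $g$. A *region* is a maximal union of good cells connected through common faces. Two safe points of $S$ whose coordinates lie in the same cell or in adjacent cells are joined, by Step 1 and their Taylor patches. Every good cell supplies a safe training point. So all safe points of $S$ in the image of a region belong to one component.

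By Step 3, an error on $\mathcal A$ requires the test point to be unsafe, to lie in the image of a bad cell, or to lie in the image of a region with no safe labeled point. By (1),
$$R_\theta\le\mathbb P(\mathcal A^c)+\omega+C\sum_g\Big(|\text{bad cells of }g|+\sum_{\text{regions }U\text{ of }g}|U|e^{-cn|U|}\Big).\tag{5}$$

We use the edge-isoperimetric inequality of Bollobás and Leader (1991) in the following form: a set of $a$ cells, comprising at most half of a cubic grid, shares at least $a^{1-1/p}$ faces with the remaining cells. Each face between a region and its complement is a face of a bad cell, and there are at most $C\omega/s^p$ bad cells. Thus the regions with $|U|\le|I|/2$ satisfy
$$\sum_U|U|^{1-1/p}\le\Pi:=C\omega/s.$$
For $p\ge2$, each of them has $|U|^{1/p}e^{-cn|U|}\le C\min\{n^{-1/p},\Pi^{1/(p-1)}\}$. Their total contribution to (5) is therefore at most
$$C\,\Pi\min\{n^{-1/p},\Pi^{1/(p-1)}\}.$$
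Each chart has at most one larger region, which contributes at most $Ce^{-cn}\le Ce^{-c\log^2N}$.

On $\mathcal P_\gamma$ we have $\omega\le CN^{-\alpha/p}\log^CN$ and $\Pi\le CN^{-(\alpha-1)/p}\log^CN$. If $1<\alpha\le p$, then $p\ge2$ and $N^{-\alpha/p}\le\psi$, so (5) proves (b). If $\alpha>p$, then $\omega=o(s^p)$, so for large $N$ there are no bad cells. Each chart then has the single region $I$, and (5) proves (c). ∎

### Proof of Theorem 2: lower bounds

We build rooms in which the two classes can be exchanged, and walls that hide the exchange. The sign-flipping argument below is the elementary form of information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020).

**Step 1: the configurations.** Write the labels as $\pm1$. Give the torus $\mathbb T=\mathbb R^p/\mathbb Z^p$ the sup-norm distance, and fix a smooth embedding $\iota:\mathbb T\to\mathbb R^{p+1}$. For $F:\mathbb T\to\mathbb R^{p+2}$, let $u$ be uniform on $\mathbb T$, let $y$ be an independent fair sign, and put
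$$z=(\iota(u),\,yF(u))\in\mathbb R^{2p+3}\subset\mathbb R^D.$$
In this proof, constants depend only on $p,\beta,\gamma$. If $\|F\|_\beta\le C$, then (A1)–(A4) hold for large enough $A$ and $J$. Moreover $\Delta(z)\ge c|F(u)|$, since for every $u'$,
$$2|F(u)|\le|F(u)+F(u')|+C|\iota(u)-\iota(u')|.$$

Take parameters $h,w\ge0$, $\ell>0$ and $V$, with $\ell\ge8w$ and $\ell^p\le V\le1$. Let $U\subset\mathbb T$ be a closed cube made of $\lfloor V^{1/p}/\ell\rfloor^p$ *blocks* of side $\ell$. The *room* of a block consists of its points at distance more than $w$ from its boundary. The rooms have total volume at least $cV$. Let $\Sigma$ be $U$ with the rooms removed, and put $d(u)=d(u,\Sigma)$.

We use a regularized power of this distance (cf. Stein, 1970, Chapter VI). By mollification, choose smooth $\chi_i:\mathbb T\to[0,1]$ that vanish on $\{d\le2^{-i-1}\}$, equal one on $\{d\ge2^{-i}\}$, and satisfy $|D^a\chi_i|\le C2^{ia}$ for $a\le k+1$. Then $\phi=\sum_{i\ge0}2^{-i\beta}\chi_i$ vanishes on $\Sigma$, and off $\Sigma$ it satisfies
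$$\phi\asymp d^\beta,\qquad |D^a\phi|\le Cd^{\beta-a}\quad(a\le k+1).$$

Let the first coordinate $F_0$ of $F$ be $\phi$ times an independent fair sign on each room and on the exterior $\mathbb T\setminus U$. It obeys the same derivative bounds, and these imply $\|F_0\|_\beta\le C$. Indeed, its derivatives up to order $k$ vanish on $\Sigma$. To compare $D^kF_0$ at $u$ and $u'$, use the mean value theorem if their distance is less than $d(u)/2$, and otherwise bound the two values separately.

If $h=0$, set the other coordinates of $F$ to zero. Otherwise $1/h$ will be an integer. For $i=1,\dots,p+1$, take the grid of side $h$ shifted by $ih(1,\dots,1)/(p+1)$. On each of its cubes, let $F_i$ be $h^\beta$ times an independent fair sign times a rescaled copy of a fixed bump. The bump is smooth, supported in the closed unit cube and positive inside it. Then $\|F_i\|_\beta\le C$.

Each coordinate of $u$ is closer than $h/(2p+2)$ to the grid values of at most one of the $p+1$ grids. So in some grid $u$ is at least this far from all faces. Consequently, for every choice of signs,
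$$\Delta(z)\ge c\max\{h,d(u)\}^\beta.$$

The volume of $\{d\le r\}$ is at most $CV(w+r)/\ell$ for $r\le\ell$, and at most $C(V+r^p)$ for $r\ge\ell$. Since $\alpha\le p$, all these configurations belong to $\mathcal P_\gamma$, for large enough $A$, provided that
$$V\le\ell^\alpha,\qquad V(w+r)/\ell\le Cr^\alpha\quad\text{for }h\le r\le\ell.\tag{6}$$

**Step 2: hidden signs.** Every random sign is attached to an open set, namely a room, the exterior or the interior of a grid cube. Let $u_0$ be the torus coordinate of the test point and $u_1,\dots,u_N$ those of the training points. Link two indices if their coordinates lie in a common such set. Let $\mathcal C$ be the connected component of $0$.

Condition on all the $u_i$, and suppose that $\mathcal C$ contains no labeled index. Reverse $y_i$ for every $i\in\mathcal C$, and reverse the sign of every set containing some $u_i$ with $i\in\mathcal C$. This preserves the joint law of the signs and labels. It negates $F(u_i)$ for $i\in\mathcal C$ and leaves the other $F(u_i)$ unchanged. Hence it preserves all features and all observed labels, while reversing the test label. Every classifier thus has conditional error $1/2$, and
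$$R^*(n,N)\ge\tfrac12\,\mathbb P(\mathcal C\text{ contains no labeled index}).\tag{7}$$
In each case below, this event has conditional probability at least $1/2$ whenever $u_0$ lies in a room. Then (7) gives $R^*(n,N)\ge cV$.

**Step 3: the case $\alpha\le1$.** Take $h=w=0$, $\ell=n^{-1/p}/4$ and $V=\ell^\alpha$. Condition (6) holds because $r/\ell\le(r/\ell)^\alpha$ for $r\le\ell$. The component $\mathcal C$ consists of the indices in the room of $u_0$. This room has no labeled point with probability at least $1-n\ell^p\ge3/4$. Hence $R^*(n,N)\ge cn^{-\alpha/p}$.

**Step 4: the case $1<\alpha\le p$.** Let $h$ be the largest reciprocal of an integer with $N(2h)^p\le1/4$, so that $h\asymp N^{-1/p}$. Put
$$w=4h\log N,\qquad \ell=\frac{\min\{n^{-1/p},\,h^{(\alpha-1)/(p-1)}\}}{4\log N},\qquad V=\frac{\ell h^{\alpha-1}}{\log N}.$$
Then $\ell^p\le V\le1$ and $V\asymp\psi/\log^2N$.

Suppose first that $\ell\ge8w$. Condition (6) holds because $h\le\ell$ and $V(w+r)/\ell\le Ch^{\alpha-1}r\le Cr^\alpha$ for $r\ge h$. The block of $u_0$ has no labeled point with probability at least $3/4$.

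If $\mathcal C$ leaves this block, take a simple path from $0$ to a point outside it. Consider the part between the first exit from the block and the last visit to the room before that exit. Every link in this part comes from a grid cube, so it has length at most $h$. There is therefore a chain of $M=\lfloor w/h\rfloor$ distinct training coordinates with consecutive distances at most $h$. The expected number of such chains anywhere in $\mathbb T$ is at most
$$N\{N(2h)^p\}^{M-1}\le N\,4^{1-M}\le1/4.$$
So with conditional probability at least $1/2$, $\mathcal C$ stays in a block with no labeled point. Thus $R^*(n,N)\ge c\psi/\log^2N$.

Finally, if $\ell<8w$, then $\psi\le Ch^\alpha\log^2N$. In this case keep $h$ and take instead $w=0$, $\ell=h$ and $V=h^\alpha$, which satisfy (6). With probability at least $3/4$, no training coordinate is within $h$ of $u_0$. When $u_0$ lies in a room, this gives $\mathcal C=\{0\}$. Hence $R^*(n,N)\ge ch^\alpha\ge c\psi/\log^2N$. ∎
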